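# Certifying Reduced-Order Models from Data: The Sample Cost of a Simulation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *simulation function* (SF) certifies that a system can track a reduced-order model (ROM). We determine how few samples can deliver an SF for an unknown system $\dot x=Ax+Bu$ with $n$ states and $m$ inputs. A sample is an exact measurement of the state and its derivative, and a reset to a nonzero state costs one sample. Suppose the system is known up to a uniformly random orthogonal change of coordinates. We prove that any adaptive, randomized experiment with $T$ samples returns a valid SF and interface map with probability at most $2^{2T-p}$, where $p$ counts the positive eigenvalues of $A+A^\top$. This holds for every system, every ROM order, and every continuously differentiable SF whose domain exceeds the error it certifies at rest. The resulting sample bound is sharp: for systems controllable through one input direction, with a known bound on $\Vert A\Vert$, *exactly* $\lceil n/2\rceil$ samples are necessary and sufficient in the worst case. We also find a sharp threshold for SFs imposed with sampling period $h$. Over systems with $\Vert e^{At}\Vert\le Me^{-\mu t}$ and $\Vert B\Vert\le 1$, for known $M>1$ and $\mu>0$, they cost at least $(\lfloor n/2\rfloor-m)/4$ samples if $h<(\ln M)/\mu$. If $h>(\ln M)/\mu$, then $m$ samples suffice, with an arbitrarily small additive slack on a bounded ROM state set.

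## 1. Introduction

Formal controller synthesis scales poorly with the state dimension. A standard remedy is to design the controller on a reduced-order model (ROM) and transfer it to the original system through an *interface map*. The transfer is justified by a *simulation function* (SF), a Lyapunov-like function that bounds the mismatch between the two outputs [GP09].

Samari, Nejati, and Lavaei [SNL25] showed how to obtain all three objects from data when the original system is linear and unknown. Their ROM may have a single state, but their experiment does not shrink with it: it consists of two trajectories with more than $n$ samples each. One might attribute this cost to the quadratic SF, the non-adaptive experiment, the demand for certainty, or the lack of prior knowledge. We show that, for fixed $m$ and large $n$, the worst-case cost can be divided by four and no further. This remains so with general SFs, adaptive experiments, a constant failure probability, and any prior knowledge that is invariant under orthogonal changes of coordinates.

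**Primary contribution.** We work with exact samples, counted as in Definition 2.4, and with SFs satisfying the nonvacuity condition of Definition 2.2.

1. *A lower bound for every system.* If the system is known up to a uniformly random orthogonal change of coordinates, $T$ samples yield an SF and an interface with probability at most $2^{2T-p}$ (Theorem 3.4). Here $p$ counts the positive eigenvalues of $A+A^\top$.
2. *The exact worst-case cost.* For systems controllable through one input direction, with a known bound on $\Vert A\Vert$, the optimal number of samples is $\lceil n/2\rceil$. Knowing that $A$ is Hurwitz saves at most one (Theorem 3.6). Under the rank hypothesis of [SNL25], $m+1$ more samples identify the system, for all but isolated sampling times (Theorem 3.7).
3. *The cost for an individual system.* For a controllable stable system known up to an orthogonal change of coordinates, with $A+A^\top$ nonsingular, the cost lies between $p/2$ and $kp+1$. The factor $k$ depends on conditioning but not on $n$ (Theorem 3.8).
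4. *A threshold in the sampling period.* For stable systems with known overshoot bound $M$ and decay rate $\mu$, and fixed $m$, the cost of a sampled SF with slack drops from $\Omega(n)$ to at most $m$ at the period $(\ln M)/\mu$ (Theorem 3.9). On this class, a bound on the output mismatch is cheap although the usual certificate for it is expensive.

**Related literature.** The successors of [SNL25] handle noise and use one trajectory, under rank conditions that require at least $n+m$ samples [SSJL25, SSJL26]. For discrete-time stabilization without prior knowledge, state data of rank $n$ are necessary [WETC20]. A controllability prior does not weaken this requirement, whereas a stabilizability prior can [SWBH25]. Shortest experiments for robust quadratic certificates in discrete time are found in [PD26]. Continuous-time data are treated in [DT20, EC23], where consistency with the samples is imposed column by column. Our designs go below $n$ samples because they also use the flow that links the columns.

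These necessity results require a controller to work for *all* consistent models, and do not cover schemes that may fail or that have quantitative prior knowledge. Stabilization itself can be achieved with far fewer than $n$ samples under structural assumptions [HWQ22, WP22], while the hardness results of [TZM+22] rely on noise. To our knowledge, no earlier lower bound applies to arbitrary certificates, exact data, and a stable system known up to coordinates.

Several ingredients are borrowed. Rotational invariance is a standard tool against adaptive matrix–vector queries [SER18, BHSW20]. Unstable averages and products are the classical obstructions to common Lyapunov functions [Lib03], and positivity of $\lambda_{\max}(A+A^\top)$ is known as *reactivity* [NC97]. The upper bounds use high-gain domination of triangular uncertainty [TB81], eigenvalue decay of Gramians [Pen00], and finite-step Lyapunov functions [AP98, GGLW14].

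**Organization.** Section 2 defines certificates and experiments. Section 3 proves the lower bound and the matching constructions. Section 4 evaluates the bound on examples, and Section 5 concludes.

## 2. Problem description

### 2.1. Notation

Norms are Euclidean or induced by the Euclidean norm. We write $\mathbb I$ for an identity matrix, $\mathbf e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. The shift matrix $N$ satisfies $N\mathbf e_j=\mathbf e_{j+1}$ for $j<n$ and $N\mathbf e_n=0$. For a subspace $S\subseteq\mathbb R^n$, the group of orthogonal matrices fixing every vector of $S$ is $\mathbb O(S)$. *Uniform* refers to the Haar probability measure. Throughout, $n\ge2$.

### 2.2. Original Systems and Reduced-Order Models

**Definition 2.1.** An original system $\Sigma=(A,B)$ and a ROM $\hat\Sigma=(\hat A,\hat B,\hat C)$ are given by
$$
\Sigma:\ \dot x=Ax+Bu,\quad y=x,\qquad\qquad \hat\Sigma:\ \dot{\hat x}=\hat A\hat x+\hat B\hat u,\quad \hat y=\hat C\hat x,
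$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\hat x\in\mathbb R^{\hat n}$. For an orthogonal matrix $R$, the *rotated system* is $\Sigma_R=(RAR^\top,RB)$.

### 2.3. Simulation Functions

We treat continuous-time and sampled SFs together. For a function $\mathcal V(x,\hat x)$, set
$$
\mathsf L_0\mathcal V=\partial_x\mathcal V\,(Ax+Bu)+\partial_{\hat x}\mathcal V\,(\hat A\hat x+\hat B\hat u),\qquad 
\mathsf L_h\mathcal V=\mathcal V(x^+,\hat x^+)-\mathcal V(x,\hat x)\quad(h>0).
$$
Here $x^+,\hat x^+$ are the states reached when $u,\hat u$ are held for time $h$.

**Definition 2.2.** A *certificate of step* $h\ge0$ for $\Sigma$ consists of a ROM, sets $X$, $\hat X\ni0$, $\hat U\ni0$, an interface map $u=\mathsf u(x,\hat x,\hat u)$, an SF $\mathcal V$, and constants $\alpha,\kappa>0$ and $\rho,\psi\ge0$, such that
$$
\alpha\Vert x-\hat C\hat x\Vert^2\le\mathcal V(x,\hat x)\quad\text{for all }x,\hat x,\tag{2.1a}
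$$
$$
\mathsf L_h\mathcal V\le-\kappa\mathcal V+\rho\Vert\hat u\Vert^2+\psi\quad\text{on }X\times\hat X\times\hat U,\tag{2.1b}
$$
$$
X\supseteq\{x:\Vert x\Vert\le r\}\quad\text{for some }r>0\text{ with }\alpha r^2>\max\{\mathcal V(0,0),\psi/\kappa\}.\tag{2.1c}
$$
If $h=0$, then $\mathcal V$ is continuously differentiable on $X\times\hat X$. If $h>0$, it is continuous there and $\kappa\le1$.

As long as the trajectories remain in the stated sets, a certificate gives
$$
\Vert y-\hat y\Vert^2\le\frac{\mathcal V(x(0),\hat x(0))}{\alpha}+\frac{\rho\Vert\hat u\Vert_\infty^2+\psi}{\alpha\kappa}.
$$
This holds at all times if $h=0$, and at multiples of $h$ otherwise [SSJL25, SSJL26].

**Remark 2.3.** The SFs constructed in [SNL25] have $h=0$ and $\psi=0$. The slack $\psi$ and the discrete-time form appear in [SSJL25, SSJL26]. A function given only on $X\times\hat X$ can be extended by the left-hand side of (2.1a). Condition (2.1c) excludes vacuous certificates, by asking that the domain exceed the error certified at rest. It is automatic when $X=\mathbb R^n$.

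### 2.4. Data-Driven Schemes

**Definition 2.4.** A *scheme with $T$ samples* runs for $T$ rounds. In round $j$ it reaches a state $x_j$ in one of two ways:

- it resets the system to a state of its choice; or
- starting from the origin or from the last sampled state, it applies a piecewise continuous input signal of its choice for a duration of its choice.

It then selects $u_j$ and records $x_j$ and $\dot x_j=Ax_j+Bu_j$. Finally, it returns a candidate certificate. All choices are measurable functions of the vectors already recorded and of an independent random seed, and validity of the output is assumed to be a measurable event. The scheme *solves* a class of systems if, for each member, its output is a certificate with probability greater than $1/2$.

The experiment of [SNL25] is a scheme with at least $2n+2$ samples.

> **Problem 2.5.** Given a class of systems and a step $h\ge0$, find the least number of samples with which some scheme solves the class.

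## 3. Sample complexity of data-driven SFs

The cost is governed by the number of directions in which the state can grow.

**Definition 3.1.** The *growth index* $p_0(A)$ is the number of positive eigenvalues of $A+A^\top$. For $h>0$, $p_h(A)$ is the number of singular values of $e^{Ah}$ that exceed one. Both are counted with multiplicity, and both are unchanged by rotating the system.

The first lemma states that an experiment learns nothing about the orientation of the system outside the span of its data.

**Lemma 3.2.** *Fix $\Sigma$, let $R$ be a uniform orthogonal matrix, and run a scheme on $\Sigma_R$. Let $S=\operatorname{span}\{x_1,\dot x_1,\dots,x_T,\dot x_T\}$. Given the seed and the data, the law of $R$ is almost surely invariant under left multiplication by $\mathbb O(S)$.*

*Proof.* We reveal the $2T$ vectors one at a time and use induction. Before the first vector, the claim is the invariance of Haar measure.

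Condition on the history so far. Let $S$ be the span of the revealed vectors, let $H=\mathbb O(S)$, and suppose that the conditional law $\pi$ of $R$ is $H$-invariant. If the next vector is a reset state, it is a function of the history. Then $\pi$ is unchanged and the group can only shrink.

Otherwise, the next vector is $\phi(R)=R(\Phi R^\top s+v)$, where $s\in S$, $\Phi$, and $v$ are determined by the history. Indeed, $\Phi=e^{At}$ for a state and $\Phi=A$ for a derivative. Hence
$$
\phi(OR)=O\phi(R)\qquad\text{for all }O\in H.\tag{3.1}
$$
Write $H_w=\mathbb O(S+\mathbb Rw)$. Given $R$, draw $O'$ uniformly from $H_{\phi(R)}$, and independently draw $O$ uniformly from $H$. Put $\tilde R=OR$ and $\tilde O=OO'O^\top$.

Both $\tilde R$ and $\tilde O\tilde R=OO'R$ have law $\pi$, since $OO'$ is uniform on $H$ given $(R,O')$. By (3.1), given $(O,R)$, the matrix $\tilde O$ is uniform on $H_{\phi(\tilde R)}$, and $\phi(\tilde O\tilde R)=\phi(\tilde R)$. Thus $(\phi(R),R)$ has the same law as $(\phi(\tilde R),\tilde O\tilde R)$. In the latter pair, the law of the second entry given that the first equals $w$ is $H_w$-invariant. This completes the induction. ∎

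The second lemma finds exponentially many orientations that agree on $S$ but cannot share a certificate.

**Lemma 3.3.** *Fix $\Sigma$, a step $h\ge 0$, and a subspace $S$ with $\dim S\le d$. Put*
$$
k=p_0(A)-d\quad\text{if }h=0,\qquad k=\left\lceil\frac{p_h(A)-m-2d}{4}\right\rceil\quad\text{if }h>0.
$$
*If $k\ge1$, then $\mathbb O(S)$ has a subgroup $\Gamma$ of order $2^k$ such that, for every $D\in\Gamma\setminus\{\mathbb I\}$, the systems $\Sigma$ and $\Sigma_D$ have no common certificate of step $h$.*

*Proof.* For any certificate, put $W(x)=\mathcal V(x,0)$ and use (2.1c) to choose $\gamma$ with
$$
\max\{W(0),\psi/\kappa\}<\gamma<\alpha r^2.
$$
By (2.1a) and continuity, the set $\Omega=\{x:W(x)\le\gamma\}$ is compact, lies in the interior of $X$, and contains a neighborhood of the origin. We use (2.1b) only at $\hat x=0$, $\hat u=0$.

*Case $h=0$.* The form $z^\top Az$ is positive definite on a subspace of dimension $p_0(A)$, and hence on a $k$-dimensional subspace $Y\subseteq S^\perp$. Fix an orthonormal basis of $Y$. Let $\Gamma$ consist of the maps that change the signs of some basis vectors and fix $Y^\perp$. Each $D\ne\mathbb I$ equals $\mathbb I-2\Pi$, where $\Pi$ is the orthogonal projector onto a nonzero subspace of $Y$.

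Suppose that $\Sigma$ and $\Sigma_D$ share a certificate. Let $x$ maximize $\Vert\Pi x\Vert$ over $\Omega$, so that $\Pi x\ne0$. With $u=\mathsf u(x,0,0)$, consider the average of the two vector fields,
$$
f=\tfrac12(Ax+Bu)+\tfrac12(DADx+DBu).
$$
Averaging (2.1b) gives $\partial_xW(x)f\le-\kappa W(x)+\psi$, which is negative if $W(x)=\gamma$. Whether $W(x)=\gamma$ or $W(x)<\gamma$, we therefore have $x+sf\in\Omega$ for small $s>0$.

On the other hand, $\Pi D=-\Pi$, so the input terms cancel in $\Pi f$:
$$
\Pi f=\tfrac12\Pi A(\mathbb I-D)x=\Pi A\Pi x.
$$
Hence $(\Pi x)^\top\Pi f=(\Pi x)^\top A(\Pi x)>0$. This gives $\Vert\Pi(x+sf)\Vert>\Vert\Pi x\Vert$, contradicting maximality.

*Case $h>0$.* Let $E=e^{Ah}$ and $B_h=\int_0^he^{As}B\,ds$. We construct unit vectors $\zeta_j,\zeta_j'$ for $j=1,\dots,k$. With $S_j=S+\operatorname{span}\{\zeta_i,\zeta_i':i<j\}$,
$$
\dim\big(S_j+ES_j+\operatorname{range}B_h\big)\le2d+4(k-1)+m<p_h(A).
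$$
So there is a unit vector $\zeta_j$ orthogonal to this sum with $\Vert E^\top\zeta_j\Vert>1$. Write $E^\top\zeta_j=c_j\zeta_j'$ with $\Vert\zeta_j'\Vert=1$ and $|c_j|>1$, choosing the sign so that $\zeta_j'\ne\zeta_j$. Both vectors are orthogonal to $S_j$.

The reflection with normal $\zeta_j-\zeta_j'$ exchanges $\zeta_j$ and $\zeta_j'$, and fixes $S$ and all other pairs. These reflections have mutually orthogonal normals, so they generate a group $\Gamma$ of order $2^k$. Each $D\neq\mathbb I$ in $\Gamma$ is symmetric and exchanges some pair $\zeta,\zeta'$, with constant $c$. For all $x$ and $u$,
$$
\zeta^\top(Ex+B_hu)=c\,\zeta'^\top x,\qquad \zeta'^\top(DEDx+DB_hu)=c\,\zeta^\top x.
$$
Let $\chi(x)=\max\{|\zeta^\top x|,|\zeta'^\top x|\}$. From any $x$, one of the two systems thus has a successor with $\chi(x^+)\ge|c|\chi(x)$.

A common certificate would keep both successors of each $x\in\Omega$ in $\Omega$, because $W(x^+)\le(1-\kappa)\gamma+\psi\le\gamma$. This is impossible, since $0<\max_\Omega\chi<\infty$ and $|c|>1$. ∎

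Combining the two lemmas gives the main result.

**Theorem 3.4.** *Let $\Sigma=(A,B)$ be any system, and let $R$ be a uniform orthogonal matrix. Run on $\Sigma_R$ any scheme with $T$ samples, which may depend on $A$ and $B$. The probability that it returns a certificate of step $h$ is at most*
$$
2^{\,2T-p_0(A)}\quad\text{if }h=0,\qquad\qquad 2^{\,T-\lceil(p_h(A)-m)/4\rceil}\quad\text{if }h>0.\tag{3.2}
$$
*In particular, solving a class that contains every $\Sigma_R$ requires $T\ge p_0(A)/2$ if $h=0$, and $T\ge(p_h(A)-m)/4$ if $h>0$.*

*Proof.* Let $k$ be as in Lemma 3.3 with $d=2T$. The bound (3.2) equals $2^{-k}$, so we may assume $k\ge1$. Let $\mathcal C$ be the output and $S$ the span of the data. By Lemma 3.2, the success probability is
$$
\mathbb E\int_{\mathbb O(S)}\mathbb 1\{\mathcal C\text{ is a certificate for }\Sigma_{OR}\}\,dO.\tag{3.3}
$$
Fix $R$, $S$, and $\mathcal C$, and apply Lemma 3.3 to $\Sigma_R$ and $S$. For $O\in\mathbb O(S)$ and distinct $D,D'\in\Gamma$, the systems $\Sigma_{ODR}$ and $\Sigma_{OD'R}$ share no certificate. Otherwise, the change of coordinates $x\mapsto(OD)^\top x$ would give one for $\Sigma_R$ and $\Sigma_{D^\top D'R}$. Therefore,
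$$
\sum_{D\in\Gamma}\mathbb 1\{\mathcal C\text{ is a certificate for }\Sigma_{ODR}\}\le1.
$$
By invariance of Haar measure, all $2^k$ terms have the same integral over $O$. The integral in (3.3) is thus at most $2^{-k}$.

If $T$ is below the stated thresholds, then $k\ge1$. The average success probability is then at most $1/2$, so the class is not solved. ∎

**Remark 3.5.** The theorem includes the verification problem, where $B=0$. It also covers independent additive measurement noise, which a scheme with exact data can simulate.

If the input matrix $RB$ is disclosed, its columns satisfy (3.1) and can be added to $S$. The bound for $h=0$ becomes $2^{2T+m-p_0(A)}$. In that case the scheme need not even return an interface: $D$ fixes the input matrix, so the proof of Lemma 3.3 permits different inputs for the two systems.

### 3.1. Design with the fewest samples

For $L>0$, let $\mathcal P(L)$ be the class of systems with $\Vert A\Vert\le L$ such that $(A,B\bar u)$ is controllable for some $\bar u\in\mathbb R^m$. On this class, Theorem 3.4 gives the exact cost.

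**Theorem 3.6.** *Let $h=0$.*

*(i) For every $\hat\kappa>0$, there is a scheme that uses $\lceil n/2\rceil$ samples of one step response and, for every system in $\mathcal P(L)$, returns with probability one matrices $P\succ0$ and $F$ such that*
$$
P(A+BF)+(A+BF)^\top P\preceq-\hat\kappa P.\tag{3.4}
$$
*From these it computes a certificate with $X=\mathbb R^n$ and $\psi=0$ for any prescribed ROM with Hurwitz $\hat A$.*

*(ii) No scheme with fewer than $\lceil n/2\rceil$ samples solves $\mathcal P(L)$. No scheme with fewer than $\lfloor n/2\rfloor$ samples solves its subclass with Hurwitz $A$.*

*Proof.* (i) Draw $\bar u$ from a standard Gaussian law and put $b=B\bar u$. The determinant of $\mathcal K=[b\ \ Ab\ \cdots\ A^{n-1}b]$ is a nonzero polynomial in $\bar u$, so $\mathcal K$ is almost surely invertible. By the Cayley–Hamilton theorem,
$$
C:=\mathcal K^{-1}A\mathcal K=N+c\,\mathbf e_n^\top,\qquad \Vert c\Vert\le\bar c:=(1+L)^n,
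$$
where $-c$ lists the non-leading coefficients of the characteristic polynomial. We approximate $\mathcal K$ from data and design a gain that works for all such $c$.

Let $T=\lceil n/2\rceil$. A polynomial $q$ of degree at most $2T$ with $q(0)=0$ is determined by the values of $q$ and $q'$ at $1,\dots,T$. Hence there are fixed linear combinations $\ell_j(q)$ of these $2T$ values such that $\ell_j(s^i/i!)=\delta_{ij}$ for $1\le i,j\le2T$.

Apply the constant input $\bar u$ from rest and sample at $\tau,2\tau,\dots,T\tau$, where $0<\tau\le1$. This measures $q$ and $q'$ at $1,\dots,T$ for
$$
q(s)=x(s\tau)=\sum_{i\ge1}\frac{s^i}{i!}\,\tau^iA^{i-1}b.
$$
For $j\le n\le2T$, we can therefore compute
$$
z_j:=\tau^{-j}\ell_j(q)=\mathcal K\Big(\mathbf e_j+\sum_{i>2T}\tau^{i-j}\,\ell_j(s^i/i!)\,C^{i-1}\mathbf e_1\Big).\tag{3.5}
$$
Here $\Vert C\Vert\le1+\bar c$ and $|\ell_j(s^i/i!)|\le c_0T^i/(i-1)!$, with $c_0$ depending only on $n$. Consequently,
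$$
Z:=[z_1\ \cdots\ z_n]=\mathcal K(\mathbb I+\Delta),\qquad\Vert\Delta\Vert\le c_1\tau,
$$
where $c_1$ depends only on $n$ and $L$, and not on the conditioning of $\mathcal K$.

Choose a row vector $f_0$ such that $A_0=N+\mathbf e_1f_0$ is Hurwitz, and solve $P_0A_0+A_0^\top P_0=-\mathbb I$. Set
$$
g=1+\Vert P_0\Vert(2\bar c+2+\hat\kappa),\qquad\Lambda=\operatorname{diag}(g^{1-n},\dots,g^{-1},1),
$$
$$
F=g^n\bar uf_0\Lambda Z^{-1},\qquad P=Z^{-\top}\Lambda P_0\Lambda Z^{-1}.\tag{3.6}
$$
In the coordinates $\Lambda Z^{-1}x$, the closed-loop matrix is
$$
\mathcal A(\Delta)=\Lambda(\mathbb I+\Delta)^{-1}\big[C(\mathbb I+\Delta)\Lambda^{-1}+g^n\mathbf e_1f_0\big].
$$
Since $\Lambda N\Lambda^{-1}=gN$, we have $\mathcal A(0)=gA_0+\Lambda c\,\mathbf e_n^\top$, and $\Vert\Lambda c\Vert\le\bar c$. The map $\mathcal A$ is continuous at $\Delta=0$, uniformly over $\Vert c\Vert\le\bar c$. We can thus fix $\tau$ in advance, depending only on $n,L,\hat\kappa$, so that $\Vert\Delta\Vert\le1/2$ and $\Vert\mathcal A(\Delta)-\mathcal A(0)\Vert\le1$. Then $Z$ is invertible and
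$$
P_0\mathcal A(\Delta)+\mathcal A(\Delta)^\top P_0\preceq\big(-g+2\Vert P_0\Vert(\bar c+1)\big)\mathbb I\preceq-\hat\kappa P_0,
$$
which is (3.4).

Given the ROM, put $\eta=x-\hat C\hat x$ and use the interface $u=F\eta$. Then
$$
\dot\eta=(A+BF)\eta+(A\hat C-\hat C\hat A)\hat x-\hat C\hat B\hat u.
$$
Young's inequality gives a constant $\beta\ge0$, computable from $L,\hat\kappa,P$, and the ROM, such that
$$
\mathsf L_0(\eta^\top P\eta)\le-\tfrac{\hat\kappa}{2}\eta^\top P\eta+\beta\big(\Vert\hat x\Vert^2+\Vert\hat u\Vert^2\big).
$$
Solve $\hat P\hat A+\hat A^\top\hat P=-(\beta+2)\mathbb I$. Then $\mathcal V=\eta^\top P\eta+\hat x^\top\hat P\hat x$ satisfies (2.1) globally, with
$$
\alpha=\lambda_{\min}(P),\quad\kappa=\min\{\hat\kappa/2,\,1/\Vert\hat P\Vert\},\quad\rho=\beta+\Vert\hat P\hat B\Vert^2,\quad\psi=0.
$$

(ii) Both classes are closed under rotation. Take $A=\frac Ln\operatorname{diag}(1,\dots,n)$, and let the first column of $B$ be $\mathbf 1$. This system lies in $\mathcal P(L)$ and has $p_0(A)=n$, so Theorem 3.4 gives $T\ge\lceil n/2\rceil$.

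For the Hurwitz subclass, let the first column of $B$ be $\mathbf e_1$ and consider
$$
A_\varepsilon=N-N^\top-\mathbf e_1\mathbf e_1^\top+\varepsilon\mathbb I.\tag{3.7}
$$
This matrix is tridiagonal with nonzero entries next to the diagonal. Hence $(A_\varepsilon,\mathbf e_1)$ is controllable, and every eigenvector $v$ has $v_1\neq0$. At $\varepsilon=0$, each eigenpair satisfies $\operatorname{Re}\lambda\,\Vert v\Vert^2=-|v_1|^2<0$. So $A_\varepsilon$ is Hurwitz for small $\varepsilon\in(0,1)$.

Moreover, $A_\varepsilon+A_\varepsilon^\top=2\varepsilon\mathbb I-2\mathbf e_1\mathbf e_1^\top$, which gives $p_0(A_\varepsilon)=n-1$. After scaling $A_\varepsilon$ to have norm $L$, Theorem 3.4 gives $T\ge\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. ∎

Algorithm 1 collects the steps.

> **Algorithm 1.** Certification from $\lceil n/2\rceil$ samples
>
> **Require:** $L$, $\hat\kappa$, and a ROM with Hurwitz $\hat A$
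> 1. Compute $f_0,P_0,g,\Lambda,\tau$ from $n,L,\hat\kappa$.
> 2. Apply a Gaussian constant input $\bar u$ from rest, and sample at $\tau,\dots,\lceil n/2\rceil\tau$.
> 3. Form $Z$ by (3.5), and $F,P$ by (3.6).
> 4. Compute $\beta$ and $\hat P$.
>
> **Ensure:** SF $\mathcal V=(x-\hat C\hat x)^\top P(x-\hat C\hat x)+\hat x^\top\hat P\hat x$ and interface $u=F(x-\hat C\hat x)$

Algorithm 1 does not optimize the certified error. The next result shows that $m+1$ more samples recover $A$ and $B$, and therefore every ROM and SF available in [SNL25]. Its hypothesis follows from the rank condition imposed there on the zero-input trajectory, since that trajectory lies in $\operatorname{span}\{x_0,Ax_0,\dots\}$.

**Theorem 3.7.** *Suppose that $x_0,Ax_0,\dots,A^{n-1}x_0$ span $\mathbb R^n$. For every sampling time $\tau>0$ outside a discrete set, $\lceil n/2\rceil+m+1$ samples of one trajectory from $x_0$ determine $A$ and $B$. No bound on $\Vert A\Vert$ is needed.*

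*Proof.* Let $K=\lceil n/2\rceil$. With zero input, record $x_k=x(k\tau)$ and $\dot x_k$ for $k=0,\dots,K$. Put $E=e^{A\tau}$ and
$$
Z_-=[x_0\ \ \dot x_0\ \cdots\ x_{K-1}\ \ \dot x_{K-1}],\qquad Z_+=[x_1\ \ \dot x_1\ \cdots\ x_K\ \ \dot x_K].
$$
Since $A$ commutes with $E$, we have $Z_+=EZ_-$. Thus $E$ is determined if $Z_-$ has rank $n$. If also $Q=[x_0\ \ Ex_0\ \cdots\ E^{n-1}x_0]$ is invertible, then
$$
A=[\dot x_0\ \ E\dot x_0\ \cdots\ E^{n-1}\dot x_0]\,Q^{-1}.
$$
One further sample with each input $u=\mathbf e_i$ gives $B\mathbf e_i=\dot x-Ax$.

Suppose that one of the two rank conditions fails along a sequence $\tau\to0$. Then there are unit vectors $\zeta_\tau$ for which $t\mapsto\zeta_\tau^\top e^{At}x_0$ has at least $n$ zeros in $[0,n\tau]$, counted with multiplicity. By Rolle's theorem, each of its derivatives of order $0,\dots,n-1$ vanishes somewhere in that interval. A limit point $\zeta$ of the $\zeta_\tau$ then satisfies $\zeta^\top A^jx_0=0$ for all $j<n$, a contradiction.

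Hence $\det(Z_-Z_-^\top)\det Q$ is a nonzero analytic function of $\tau$, and its zeros are isolated. ∎

### 3.2. Individual systems

The growth index also describes the cost for a given controllable stable system, up to a factor that does not involve $n$.

**Theorem 3.8.** *Let $(A,B)$ be controllable, with $\Vert A\Vert\le L$ and $\Vert e^{At}\Vert\le Me^{-\mu t}$ for all $t\ge0$, where $\mu>0$. Suppose that $A+A^\top$ has no eigenvalue in $(-\delta,0]$, where $0<\delta\le2L$, and put*
$$
k=\left\lceil\frac{4L}{\mu}\ln\frac{16L^2M^2}{\mu\delta}\right\rceil.
$$
*Let $\Theta\in\mathbb R^{n\times\hat n}$, $\Xi$, and $\hat A$ satisfy $A\Theta+B\Xi=\Theta\hat A$, and let $\hat B$ be arbitrary. A deterministic scheme that knows these matrices, but not $R$, uses at most $k\,p_0(A)+\hat n$ samples of $\Sigma_R$ and returns a certificate with $h=\psi=0$ for the ROM $(\hat A,\hat B,R\Theta)$.*

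*In particular, the cost of solving the class of all rotations of $\Sigma$ with $h=0$ lies between $p_0(A)/2$ and $k\,p_0(A)+1$.*

*Proof.* Write $p=p_0(A)$. There is $G\in\mathbb R^{n\times p}$ with $A+A^\top\preceq-\delta\mathbb I+GG^\top$ and $\Vert G\Vert^2\le4L$. The Gramian $\mathcal G=\int_0^\infty e^{A^\top t}GG^\top e^{At}dt$ then satisfies
$$
A^\top(\mathbb I+\mathcal G)+(\mathbb I+\mathcal G)A\preceq-\delta\mathbb I.
$$
We show that $\mathcal G$ is close to a matrix of rank at most $kp$.

The conditions $G^\top A^jx=0$ for $0\le j<k$ define a subspace of codimension at most $kp$. Let $x$ be a unit vector in it, and set $t_1=k/(e^2L)$. For $t\le t_1$, Taylor's theorem gives
$$
\Vert G^\top e^{At}x\Vert\le\Vert G\Vert M\frac{(Lt)^k}{k!}\le\Vert G\Vert Me^{-k}.
$$
Every eigenvalue of $A$ has real part at most $-\mu$, so $\mu\le L$ and $k\ge2\mu t_1$. Hence $t_1e^{-2k}\le e^{-2\mu t_1}/(2\mu)$. Using the decay bound for $t>t_1$, we obtain
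$$
x^\top\mathcal Gx\le4LM^2\Big(t_1e^{-2k}+\frac{e^{-2\mu t_1}}{2\mu}\Big)\le\frac{4LM^2}{\mu}e^{-2\mu t_1}\le\frac{\delta}{4L},
$$
where the last step uses the choice of $k$ and $e^2<8$.

By the Courant–Fischer theorem, at most $kp$ eigenvalues $\sigma_i$ of $\mathcal G$ exceed $\delta/(4L)$. Let $v_i$ be corresponding orthonormal eigenvectors. Then $P=\mathbb I+\sum_i\sigma_iv_iv_i^\top$ satisfies $A^\top P+PA\preceq-(\delta/2)\mathbb I$.

By controllability, each $v\in\mathbb R^n$ is reached by $\Sigma$ from rest under some input, and the same input takes $\Sigma_R$ to $Rv$. So $kp+\hat n$ samples reveal all $Rv_i$ and $R\Theta$, and hence $RPR^\top$.

With the interface $u=\Xi\hat x$, the error $\eta=x-R\Theta\hat x$ obeys $\dot\eta=RAR^\top\eta-R\Theta\hat B\hat u$. By Young's inequality, $\mathcal V=\eta^\top RPR^\top\eta$ is an SF with $\psi=0$.

For the last claim, take $\hat n=1$, $\hat A=0$, and $\Theta=-A^{-1}B\Xi$ with $B\Xi\neq0$, and use Theorem 3.4 for the lower bound. ∎

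### 3.3. A threshold in the sampling period

For $M>1$ and $\mu>0$, let $\mathcal S(M,\mu)$ be the class of systems with $\Vert B\Vert\le1$ and $\Vert e^{At}\Vert\le Me^{-\mu t}$ for all $t\ge0$. Put $h^*=(\ln M)/\mu$ and $\omega^*=\pi/(2h^*)$.

**Theorem 3.9.**

*(i) Let $0\le h<h^*$. The class $\mathcal S(M,\mu)$ contains a controllable system with $\Vert A\Vert\le\mu+M\omega^*$ and $p_h(A)\ge\lfloor n/2\rfloor$. Every scheme that solves the class therefore uses at least $(\lfloor n/2\rfloor-m)/4$ samples, and at least $\lfloor n/2\rfloor/2$ if $h=0$.*

*(ii) Let $h>h^*$ and $\varepsilon,\hat r>0$. A deterministic scheme with $m$ samples solves $\mathcal S(M,\mu)$. It returns the ROM $\dot{\hat x}=\hat u$, $\hat y=\Theta\hat x$ of order $m$, where $\Vert\Theta+A^{-1}B\Vert\le\varepsilon$. The interface is $u=\hat x$ and the SF is $\mathcal V=\Vert x-\Theta\hat x\Vert^2$, with $X=\mathbb R^n$, $\hat X=\{\Vert\hat x\Vert\le\hat r\}$, and*
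$$
\alpha=1,\qquad\kappa=1-Me^{-\mu h},\qquad\rho=\frac{2h^2\Vert\Theta\Vert^2}{\kappa},\qquad\psi=\frac{2\varepsilon^2\hat r^2}{\kappa}.
$$

*Proof.* (i) Consider the damped oscillator
$$
J_\omega=\begin{bmatrix}-\mu&M\omega\\-\omega/M&-\mu\end{bmatrix},\qquad e^{\mu t}e^{J_\omega t}=\begin{bmatrix}\cos\omega t&M\sin\omega t\\-M^{-1}\sin\omega t&\cos\omega t\end{bmatrix}.
$$
The last matrix has determinant one and squared Frobenius norm $2+(M-M^{-1})^2\sin^2\omega t$. Its larger singular value $\sigma(t)$ therefore satisfies
$$
\sinh(\ln\sigma(t))=\sinh(\ln M)\,|\sin\omega t|.
$$
In particular, $\Vert e^{J_\omega t}\Vert\le Me^{-\mu t}$ for every $\omega$.

Take $\omega=\omega^*$. If $h=\theta h^*$ with $0<\theta<1$, then
$$
\sinh(\ln\sigma(h))=\sinh(\ln M)\sin(\pi\theta/2)>\theta\sinh(\ln M)\ge\sinh(\theta\ln M)=\sinh(\mu h),
$$
so $\Vert e^{J_\omega h}\Vert>1$. For $h=0$, the largest eigenvalue of $J_\omega+J_\omega^\top$ is
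$$
\mu\Big(\pi\frac{\sinh(\ln M)}{\ln M}-2\Big)>0.
$$
In both cases $p_h(J_\omega)\ge1$, and this persists for $\omega$ near $\omega^*$.

Let $A$ be block diagonal, with $\lfloor n/2\rfloor$ such blocks at distinct frequencies slightly below $\omega^*$, and a scalar block $-\mu$ if $n$ is odd. Let $B$ have first column $\mathbf 1/\sqrt n$ and all other columns zero. Each block is controllable and their spectra are disjoint, so $(A,B)$ is controllable. The class is closed under rotation, and Theorem 3.4 applies.

(ii) Choose $t_1>0$ with $(M/\mu)e^{-\mu t_1}\le\varepsilon$, so that $\int_{t_1}^\infty\Vert e^{As}B\Vert ds\le\varepsilon$. For each input channel, apply a unit step from rest and sample at time $t_1$. The sampled states form
$$
\Theta=\int_0^{t_1}e^{As}B\,ds=-A^{-1}B-\int_{t_1}^\infty e^{As}B\,ds.
$$
Thus $\Vert\Theta+A^{-1}B\Vert\le\varepsilon$ and $A\Theta+B=e^{At_1}B$.

Let $\eta=x-\Theta\hat x$. Holding $u=\hat x$ and $\hat u$ for time $h$ gives
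$$
\eta^+=e^{Ah}\eta+\Big(\int_{t_1}^{t_1+h}e^{As}B\,ds\Big)\hat x-h\Theta\hat u.
$$
Since $h>h^*$, we have $0<\kappa<1$ and
$$
\Vert\eta^+\Vert\le(1-\kappa)\Vert\eta\Vert+\varepsilon\hat r+h\Vert\Theta\Vert\Vert\hat u\Vert.
$$
Squaring and using $((1-\kappa)a+b)^2\le(1-\kappa)a^2+b^2/\kappa$ yields (2.1b) with the stated constants. Conditions (2.1a) and (2.1c) are immediate. ∎

**Remark 3.10.** The same $m$ samples give a guarantee in continuous time. With $u(t)=\hat x(t)$, one has $\dot\eta=A\eta+e^{At_1}B\hat x-\Theta\hat u$. As long as $\hat x$ stays in $\hat X$, it follows that
$$
\Vert y(t)-\hat y(t)\Vert\le Me^{-\mu t}\Vert\eta(0)\Vert+\frac M\mu\Vert\Theta\Vert\,\Vert\hat u\Vert_\infty+\varepsilon\hat r.
$$
On $\mathcal S(M,\mu)$, a ROM, an interface, and an error bound thus cost $m$ samples, while exhibiting any continuous-time SF costs at least $\lfloor n/2\rfloor/2$. The dependence on $n$ comes from the form of the certificate.

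### 3.4. Limitations

Theorem 3.4 allows any prior knowledge that is invariant under rotation. It does not cover knowledge tied to the measured coordinates, such as a sparsity pattern or a known energy function. It also excludes feedback from unrecorded states during the experiment. The exact constant depends on how samples are counted. If runs may start at arbitrary chosen states free of charge, each round adds three vectors to $S$, and the same proof gives $2^{3T-p_0(A)}$.

The upper bounds assume exact data. Algorithm 1 uses high-order interpolation and high gain, and Theorem 3.8 may use large inputs, so neither is proposed for noisy measurements. For $h>0$, we do not claim that the constant $1/4$ is optimal, and we leave the boundary case $h=h^*$ open.

## 4. Set of benchmarks

Table 1 evaluates Theorem 3.4 for $h=0$. Each lower bound refers to the class of all rotations of the listed system.

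**Table 1.** Growth indices and lower bounds on the number of samples.

| System | $n$ | $p_0(A)$ | Lower bound |
|---|---|---|---|
| Motor [SNL25] | $5$ | $0$ | $0$ |
| Spacecraft [SNL25] | $4$ | $2$ | $1$ |
| Cart [SNL25] | $6$ | $3$ | $2$ |
| Mechanical system of Section 4.2 | $2\nu$ | $\nu$ | $\lceil\nu/2\rceil$ |
| Stable chain (3.7) | $n$ | $n-1$ | $\lfloor n/2\rfloor$ |
| Oscillator bank of Section 4.3 | $1000$ | $500$ | $250$ |

### 4.1. Motor control system

For this system, $A+A^\top$ has diagonal $-(37.85,\,37.85,\,153.138,\,153.138,\,389.9)$. Above the diagonal, its only nonzero entries are $59.946$ at $(1,5)$ and $0.035956$ at $(2,5)$. A Schur complement shows that it is negative definite. Hence $P=\mathbb I$ and $F=0$ satisfy (3.4), for some $\hat\kappa>0$, in every orientation. Data are needed only to locate the ROM.

### 4.2. Mechanical systems

Consider $\ddot q+K_d\dot q+K_sq=B_qu$ with $q\in\mathbb R^\nu$ and $x=(q,\dot q)$. Then
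$$
A+A^\top=\begin{bmatrix}0&\mathbb I-K_s^\top\\ \mathbb I-K_s&-K_d-K_d^\top\end{bmatrix}.
$$
If $\mathbb I-K_s$ is invertible, this form is nonsingular and vanishes on a subspace of dimension $\nu$. It therefore has exactly $\nu$ positive eigenvalues, *however strong the damping is*. The spacecraft and the cart are of this type.

### 4.3. High-dimensional system

Take the oscillator bank of Theorem 3.9(i) for $h=0$, with $n=1000$, $m=1$, $M=2$, and $\mu=1$. It is controllable, satisfies $\Vert A\Vert<5.6$, and has the Lyapunov matrix $\operatorname{diag}(1,4,\dots,1,4)$.

In a uniformly random orientation, any scheme with $200$ samples returns a continuous-time certificate with probability at most $2^{-100}$. Algorithm 1 succeeds with $500$ samples, and Theorem 3.7 identifies the system with $502$. The experiment of [SNL25] uses at least $2002$. With the step $h=1>\ln2$, one sample yields a certificate with arbitrarily small slack.

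## 5. Conclusion

We showed that the data needed to certify a ROM by an SF are bounded below by the number of directions in which the original state can grow, whatever the order of the ROM. With exact samples, the worst-case cost over norm-bounded systems controllable through one input direction is $\lceil n/2\rceil$. For systems with known stability constants, the dependence on $n$ disappears once the SF is imposed over steps longer than $(\ln M)/\mu$ with a small slack, and it persists for every shorter step. A natural next question is how the cost changes when the system is a network with known interconnection structure.
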